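# One-Sided Steps Accelerate Asynchronous Network Newton on Scalar Consensus Problems with a Small Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous network Newton method minimizes a penalized consensus objective by letting one random agent at a time move its own variable. An accurate consensus needs a small penalty parameter $\alpha$, and the running time then grows like $1/\alpha$. We study how far this can be improved without auxiliary variables such as momentum, for scalar strongly convex costs with bounded second derivatives.

Stepsizes fixed in advance, between zero and the inverse activation probability, cannot improve the order $1/\alpha$. Discarding the negative steps can. On every fixed connected network, for small $\alpha$ and from a start with nonpositive gradient, this change and suitable constant stepsizes give the order $1/\sqrt\alpha$, counted in epochs, for every activation order.

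A second one-sided algorithm, which uses a shared schedule, attains this order in expectation from any start. Its constants are independent of the network size on equally weighted rings. With time slots given by a graph coloring, this holds on all networks, up to the number of colors and a logarithm. No descent method that moves only the active agent has a better order than $1/\sqrt\alpha$.

**Index Terms.** Distributed optimization, asynchronous algorithms, over-relaxation, lower bounds.

## I. Introduction

When the terms of a cost function are held by different agents in a network, a common approach gives each agent a copy of the decision variable and penalizes disagreement between neighbors. The local costs are weighted by a parameter $\alpha$, and the penalized solution lies within $O(\alpha)$ of the consensus solution. The condition number of the penalized problem is of order $1/\alpha$, so accurate solutions are expensive.

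Mansoori and Wei [1] solve this problem with an asynchronous version of the network Newton method of [2]. A randomly activated agent computes its component of an approximate Newton direction and moves by a fixed multiple of it. Everything the agents store is a function of the current iterate. The linear rate proved in [1] is proportional to $\alpha$.

The usual ways to obtain a rate proportional to $\sqrt\alpha$ are to add momentum variables or to impose a fixed update order. We show that neither is necessary. It is enough to let the stepsize depend on the sign of the direction.

### A. Related Work

The algorithm in [1] is a relative of randomized coordinate descent, whose standard complexity is linear in the condition number [3], [4]. Accelerated coordinate and gossip methods achieve the square root by maintaining a second sequence of variables [4]–[6]. The order $1/\sqrt\alpha$ is therefore already known for methods with auxiliary state.

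Acceleration without such state is classical for successive over-relaxation in a fixed cyclic order [7]. A recent result of this kind for block gradient descent is [8]. Stepsize schedules also accelerate full gradient descent [9]. For randomized gossip, the authors of [10] observe that over-relaxation helps in experiments and note that they know of no theoretical explanation. We are not aware of an earlier square-root rate obtained from a local stepsize rule alone when the agents cannot choose the activation order.

The map behind our algorithms reflects a point in a hyperplane only if the point lies on a given side. It appears in the relaxation method for linear inequalities [11] and in the numbers game [12]. The closest work to ours concerns pinned billiard balls. The authors of [13] call this map a folding and use its nonexpansiveness to show that the number of collisions is finite. The authors of [14] derive wave-like equations for a related one-dimensional random system, under an unproved white noise hypothesis. Neither paper gives rates for optimization. Our proofs also use the exclusion process [15] and scheduling by edge reversal [16].

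### B. Our Contribution

Let $\pi$ and $\Pi$ be the smallest and largest activation probabilities. An *epoch* is a time interval in which every agent is active at least once. The table gives the time needed to reduce the error by a constant factor, with the constants $m,M,\Delta$ of Section II held fixed.

| Method | Conditions | Time |
|---|---|---|
| Algorithm of [1] | any stepsize allowed in [1] | $\Omega(\pi^{-1}\alpha^{-1})$ iterations |
| Algorithm 1 | fixed network, small $\alpha$, $\nabla F(x(0))\le0$, any order | $O(\alpha^{-1/2})$ epochs |
| Algorithm 2, free | equally weighted ring of any size, or any fixed network | $O(\pi^{-1}\alpha^{-1/2})$ iterations |
| Algorithm 2, slotted | any network properly colored with $\chi$ colors | $O(\chi\pi^{-1}\alpha^{-1/2}\log\frac1\alpha)$ iterations |
| Any descent rule | only the active agent moves | $\Omega(\Pi^{-1}\alpha^{-1/2})$ iterations |

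Algorithm 1 differs from the algorithm in [1] in one line and uses no clock or counter. Algorithm 2 works from any start, but its agents must know the iteration number.

Section II states the problem and Section III gives the algorithms. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

**Basic Notation and Notions:** A prime denotes transposition and $\mathbf 1$ is the all-ones vector. We write $[v]^+=\max\{v,0\}$. This operation and inequalities between vectors act componentwise. The Euclidean norm is $\|\cdot\|$ and the sum of absolute values is $\|\cdot\|_1$.

## II. Problem Formulation

There are $n\ge2$ agents on a connected undirected graph with edge set $\mathcal E$. The matrix $W$ is symmetric and nonnegative, with $W\mathbf 1=\mathbf 1$. For $i\neq j$, we have $W_{ij}>0$ exactly when $\{i,j\}\in\mathcal E$. With $L=I-W$, the problem is
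$$\min_{x\in\mathbb R^n}\ F(x)=\tfrac12x'Lx+\alpha\sum_{i=1}^nf_i(x_i).\tag{1}$$
We write $x^*$ for the minimizer, $F^*=F(x^*)$, $g=\nabla F$, and $a_i=1-W_{ii}$.

**Assumption 1 (Curvature).** Each $f_i:\mathbb R\to\mathbb R$ is twice continuously differentiable, with $0<m\le\nabla^2f_i\le M$.

**Assumption 2 (Weights and Penalty).** We have $W_{ii}\le\Delta<1$ for all $i$, and $\mu:=\alpha M/(1-\Delta)\le\frac12$.

**Assumption 3 (Activation).** At each iteration one agent is active, independently of the past. It is agent $i$ with probability $p_i>0$. We set $\pi=\min_ip_i$ and $\Pi=\max_ip_i$.

Thus $1-\Delta\le a_i\le1$ and $\alpha\nabla^2f_i\le\mu a_i$. As in [1], an update and its messages are completed before the next activation. We do not need Lipschitz Hessians.

## III. One-Sided Asynchronous Methods

### A. Background on the Network Newton Direction

Let $D_0=2\operatorname{diag}(a_i)$ and $D=D_0+\alpha\operatorname{diag}(\nabla^2f_i(x_i))$. The matrix $B=D_0-L$ is entrywise nonnegative, and $\nabla^2F=D-B$. The directions used in [1] are
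$$d^{(0)}=-D^{-1}g,\qquad d=-\hat H^{-1}g,\qquad \hat H^{-1}=D^{-1}+D^{-1}BD^{-1}.$$
There, the active agent $i$ adds $(\varepsilon/p_i)d_i$ to $x_i$, where $\varepsilon\le2\pi$.

We will need the matrix
$$\hat L=(I+BD_0^{-1})L=D_0-BD_0^{-1}B.$$
It is symmetric and $\hat L\mathbf 1=0$. Its off-diagonal entries are nonpositive, and they are negative on $\mathcal E$. Hence it is the Laplacian of a connected weighted graph. Its diagonal entries
$$\hat a_i=\tfrac32a_i-\sum_{j\ne i}\frac{W_{ij}^2}{2a_j}\ \ge\ a_i$$
can be computed locally.

### B. The Algorithms

For $\tau\ge1$, define the relaxation factor $\omega_\tau=2\tau/(\tau+1)\in[1,2)$.

> **Algorithm 1 (One-Sided Network Newton).** Fix $\tau$ and set $\varepsilon_i=2\omega_\tau a_i/\hat a_i$. Start from a point with $g(x(0))\le0$. The active agent $i$ computes $d_i$ and exchanges messages as in [1], but updates by
> $$x_i\leftarrow x_i+\varepsilon_i[d_i]^+.$$

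The stepsizes are constant and less than 4. A valid start is $x(0)=x_0\mathbf 1$, where $x_0$ is any lower bound on the minimizers of the $f_i$.

Informally, a step with $\omega_\tau$ near 2 almost conserves energy. Progress toward $x^*$ is therefore stored as disagreement between neighbors. Disagreement produces long steps, and the sign test makes all of them point the same way.

For arbitrary starts we use both signs and several values of $\tau$. Let $\bar\tau=4^K$ be the largest power of 4 with $\mu\bar\tau^2\le\frac12$.

> **Algorithm 2 (Alternating One-Sided Descent).** Start anywhere and repeat the following phase.
> 1. Draw a uniform sign $\sigma\in\{\pm1\}$. Independently, draw $\tau=4^k$, with probability $2^{-k-1}$ for $0\le k<K$ and $2^{-K}$ for $k=K$.
> 2. An active agent $i$ *acts* with probability $\pi/p_i$, and then sets
> $$x_i\leftarrow x_i+\sigma\,\omega_\tau[-\sigma g_i]^+/a_i.$$
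> 3. In the *free* version, the phase lasts $\lceil\tau/\pi\rceil$ iterations.
> 4. In the *slotted* version, the graph is properly colored with colors $1,\dots,\chi$. The phase has $\tau$ rounds of $\chi$ slots, and each slot lasts $\lceil\pi^{-1}\ln(\tau+2)\rceil$ iterations. In slot $h$, only agents of color $h$ may act.

The draws in step 1 are independent of everything else, so they can be made in advance from a shared seed. Each move is a nonnegative multiple of $d_i^{(0)}$. Every agent that may act does so with probability exactly $\pi$ per iteration.

## IV. Convergence Analysis

Section IV-A describes the effect of one step. Sections IV-B and IV-C analyze Algorithms 1 and 2, respectively.

### A. Preliminaries

In Sections IV-A and IV-B, $c$ and $C$ denote positive constants that depend only on $W,m,M$ and may change from line to line. "Small $\alpha$" means $\alpha$ below such a constant. Define
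$$e=x^*-x,\qquad S=\mathbf 1'e,\qquad R=(e'\hat Le)^{1/2}.$$
By connectivity, the seminorms $R$, $\|e-(S/n)\mathbf 1\|$, $\|Le\|_1$ and $\|\hat Le\|_1$ are equivalent.

**Lemma IV.1.** *Write $D_0d=\hat Le+\xi$. There is a constant $\kappa>0$ such that, whenever $S>0$ and $R\le\kappa S$, we have $e>0$ and*
$$c\alpha S\le\xi_i\le C\alpha S\quad\text{for all }i.\tag{2}$$
*From such a point, a step of Algorithm 1 of length $s$ by agent $i$ satisfies*
$$s\le C(R+\alpha S),\qquad S_{\rm new}=S-s,\qquad R^2_{\rm new}=R^2+2\xi_is-\hat a_is^2/\tau.\tag{3}$$
*The step does not decrease $(\hat Le)_j$ for $j\neq i$. If $s>0$, then $(\hat Le_{\rm new})_i\ge-C(\alpha S+s)$. The constants do not depend on $\tau$.*

*Proof.* We have $-g=(L+\alpha\bar G)e$ for a diagonal matrix $\bar G$ with entries in $[m,M]$. The matrix $D_0\hat H^{-1}$ is nonnegative and bounded, and its diagonal is bounded away from zero. It differs from $I+BD_0^{-1}$ by $O(\alpha)$. Hence
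$$\xi=(\alpha S/n)D_0\hat H^{-1}\bar G\mathbf 1+O(\alpha R).$$
For small $\kappa$ this gives (2), and $e=(S/n)\mathbf 1+O(R)$ gives $e>0$.

The step is $s=\omega_\tau[(\hat Le)_i+\xi_i]^+/\hat a_i$, which gives the bound on $s$. If $s>0$, then $2(\hat Le)_i=\hat a_is(1+1/\tau)-2\xi_i$. Substituting into $R_{\rm new}^2=R^2-2s(\hat Le)_i+\hat a_is^2$ proves (3). The last two claims follow from $(\hat Le_{\rm new})_j=(\hat Le)_j-\hat L_{ji}s$. ∎

**Lemma IV.2.** *A step of Algorithm 2 of length $s$ by agent $i$ decreases $F$ by at least $a_is^2/(4\tau)$. After the step, $\sigma g_i\ge0$.*

*Proof.* By symmetry take $\sigma=1$. The case $s=0$ is clear. Otherwise
$$-g_i=a_is\Big(\frac12+\frac1{2\tau}\Big).\tag{4}$$
The change in $F$ is at most $g_is+\frac12(1+\mu)a_is^2=-\frac12(1/\tau-\mu)a_is^2$, and $\mu\le1/(2\tau)$. The new value of $g_i$ is at least $g_i+a_is\ge0$. ∎

### B. Convergence of One-Sided Network Newton

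Algorithm 1 cannot correct an overshoot, so we first show that none occurs.

**Lemma IV.3.** *There is a constant $c_0>0$ with the following property. For small $\alpha$, for $1\le\tau\le c_0/\sqrt\alpha$, and for $x(0)\neq x^*$, Algorithm 1 satisfies $S(t)>0$ and $R(t)\le\sqrt\alpha\,S(t)$ for all $t$ and every activation sequence.*

*Proof.* Initially $(L+\alpha\bar G)e\ge0$. Evaluating this at a smallest entry of $e$ shows that $e(0)\ge0$, so $S(0)>0$. The entries of $Le(0)$ sum to zero and are at least $-\alpha Me_i(0)$. Therefore
$$R(0)+\|\hat Le(0)\|_1\le C\alpha S(0),\tag{5}$$
and the claim holds at time 0.

Suppose it first fails at time $t$. By (3), each step up to time $t$ has length at most $C\sqrt\alpha$ times the value of $S$ before it. Hence $S(t)>0$ and
$$\sqrt\alpha\,S(t)<R(t)\le C\sqrt\alpha\,S(t).$$
It follows that, for some $\zeta=C\sqrt\alpha\le\frac13$,
$$|ne_i(v)/S(v)-1|\le\zeta\quad\text{for all }i\text{ and all }v\le t.$$

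Let $t_0<t$ be the last time with $S(t_0)\ge(1+4\zeta)S(t)$. If there is none, put $t_0=0$. In both cases the bound on step lengths gives
$$S(t_0)-S(t)\le C\sqrt\alpha\,S(t).\tag{6}$$
In the first case, $e_i(t_0)>e_i(t)$ for every $i$, because $(1+4\zeta)(1-\zeta)>1+\zeta$. So every agent makes a positive step in $(t_0,t]$.

Let $Q$ be the sum of the squared step lengths in $(t_0,t]$. Apply Lemma IV.1 from the last positive step of agent $i$ in this interval. If there is no such step, then $t_0=0$ and we start from (5) instead. Either way,
$$(\hat Le(t))_i\ge-C\big(\alpha S(t)+\sqrt Q\big).$$
These entries sum to zero, so $R(t)\le C(\alpha S(t)+\sqrt Q)$. Since $R(t)>\sqrt\alpha\,S(t)$, we obtain $Q\ge c\alpha S(t)^2$ for small $\alpha$.

Now sum (3) over $(t_0,t]$, using (2), (6) and $R(t_0)^2\le\alpha S(t_0)^2$. This gives
$$0<R(t)^2-\alpha S(t)^2\le\big(C\alpha^{3/2}-c\alpha/\tau\big)S(t)^2.$$
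With $c_0=c/C$, this is a contradiction. ∎

**Theorem IV.4.** *Under Assumptions 1 and 2, there are positive constants $\alpha_0,c_0,c,C$, depending only on $W,m,M$, such that the following holds for $\alpha\le\alpha_0$. Run Algorithm 1 with $\tau=c_0/\sqrt\alpha$ and $g(x(0))\le0$, under any activation sequence. If the first $t$ iterations contain $k$ disjoint epochs, then $x(t)\le x^*$ and*
$$(1-C\sqrt\alpha)^t\,\|e(0)\|_1\ \le\ \|e(t)\|_1\ \le\ C\exp(-c\sqrt\alpha\,k)\,\|e(0)\|_1 .$$

*Proof.* Assume $x(0)\ne x^*$. By Lemmas IV.1 and IV.3, $e(t)>0$, so $\|e(t)\|_1=S(t)$. The lower bound follows from (3).

For the upper bound, set $\theta=R/S$. Enlarge the epochs so that they are consecutive and begin at time 0. A subscript $j$ will denote a value at the end of epoch $j$.

At its first activation in epoch $j$, agent $i$ has $(D_0d)_i\ge(\hat Le_{j-1})_i+c\alpha S_j$, by Lemma IV.1. Sum the resulting steps over the nonempty set of agents with $(\hat Le_{j-1})_i\ge0$. This gives
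$$S_{j-1}-S_j\ge c(R_{j-1}+\alpha S_j)\ge c(\theta_{j-1}+\alpha)S_j.\tag{7}$$

We next show that $\theta$ becomes and remains of order $\sqrt\alpha$. Every step satisfies $\hat a_is/\tau\le C\sqrt\alpha(\theta+\alpha)S$. So there is a constant $\gamma>0$ such that, for small $\alpha$:

- If $\theta\le2\gamma\sqrt\alpha$, then $\hat a_is/\tau\le\xi_i$, and the step increases $R^2$ by at least $c\alpha Ss$.
- If $\theta>2\gamma\sqrt\alpha$, then $s\le CR$, and the step decreases $R^2$ by at most $C\sqrt\alpha R^2\le\frac34R^2$.

Since $S$ never increases, the inequality $\theta\ge\gamma\sqrt\alpha$ persists once it holds.

If it does not yet hold at the end of epoch $j$, then all steps so far are of the first kind. Thus $R_j^2\ge R_{j-1}^2+c\alpha S_j(S_{j-1}-S_j)$. Dividing by $S_j^2$ and using (7), we get
$$\theta_j^2\ge\theta_{j-1}^2+c\alpha(\theta_{j-1}+\alpha),$$
and hence $\theta_j\ge\theta_{j-1}+c\alpha$ with a smaller $c$.

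Therefore $\theta\ge\gamma\sqrt\alpha$ after at most $C/\sqrt\alpha$ epochs. From then on, (7) gives $S_{j-1}\ge(1+c\sqrt\alpha)S_j$. The initial epochs are absorbed in the prefactor $C$. ∎

**Remark 1.** Under Assumption 3, disjoint blocks of $\lceil\pi^{-1}\ln(2n)\rceil$ iterations are epochs independently, each with probability at least $\frac12$. So the expected error also decays at a rate proportional to $\sqrt\alpha$.

### C. Global Rate of Convergence

We now analyze Algorithm 2 and track the dependence on the network. In this subsection, $c$ denotes a positive *absolute* constant. Define
$$\|u\|_a^2=\sum_ia_iu_i^2,\qquad \|u\|_L^2=u'Lu,\qquad \|u\|_{(\rho)}^2=\|u\|_L^2+\rho^{-2}\|u\|_a^2,$$
and $|\nabla u|_i^2=\sum_jW_{ij}(u_i-u_j)^2$. Then
$$\sum_i|\nabla u|_i^2=2\|u\|_L^2,\qquad \|u\|_L^2\le2\|u\|_a^2.$$

The proof correlates the iterates with an auxiliary process on the edges. This correlation plays the role of momentum, although the agents never compute it.

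An *edge field* is a family $z_{ij}=-z_{ji}$, zero off $\mathcal E$. It is *admissible* if $\sum_jW_{ij}z_{ij}^2\le a_i$ for every $i$. To *fold $z$ at $i$* is to add
$$\eta_i(z)=\frac2{a_i}\Big[-\sum_jW_{ij}z_{ij}\Big]^+$$
to $z_{ij}$, and subtract it from $z_{ji}$, for every neighbor $j$. For admissible $z$, the Cauchy–Schwarz inequality gives $\eta_i\le2$.

**Definition 1.** A *pacer of speed $\nu$* is a probability distribution on admissible fields that is invariant under folding at a uniformly random agent, and has $\mathbb E\eta_i=\nu$ for every $i$.

**Lemma IV.5.** *A ring with equal edge weights has a pacer of speed at least $\frac12$. Every network has a pacer of speed at least $\sqrt{\lambda_2(1-\Delta)}/n$, where $\lambda_2$ is the smallest positive eigenvalue of $L$.*

*Proof.* On the ring, take $(z_{i,i+1})_i$ uniform among the $\pm1$ sequences with $k=\lfloor n/2\rfloor$ plus signs. If $(z_{i-1,i},z_{i,i+1})=(+,-)$, then $\eta_i=2$ and the fold exchanges the two signs. Otherwise it does nothing. This is the totally asymmetric exclusion process. A cyclic sequence has equally many adjacent pairs $(+,-)$ and $(-,+)$, so the uniform distribution is invariant. Its speed is $2k(n-k)/(n(n-1))\ge\frac12$.

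In general, consider the fields $z_{ij}=w_i-w_j$ with $\|w\|_L^2=1-\Delta$. They are admissible and form a compact set. A fold is continuous, and it preserves this set because it changes $\|w\|_L^2$ by $2\eta_i(Lw)_i+a_i\eta_i^2=0$. The Krylov–Bogolyubov theorem gives an invariant distribution.

Invariance of $\mathbb Ez_{ij}$ gives $\mathbb E\eta_i=\mathbb E\eta_j$ on each edge, so these means have a common value $\nu$. Finally,
$$n\nu\ge\mathbb E\sum_ia_i\eta_i=\mathbb E\|Lw\|_1\ge\sqrt{\lambda_2(1-\Delta)}.\qquad∎$$

Fix a phase with starting point $y$, parameter $\tau$ and length $T$. We take $\sigma=1$, since the substitution $x\mapsto-x$ gives the other sign. Put $b=-g(y)$ and $X(t)=x(t)-y$, so that $X$ is nonnegative and nondecreasing. For a fixed vector $\psi\ge0$, define
$$J(X,z)=\sum_{\{i,j\}\in\mathcal E}W_{ij}\,\frac{\psi_i+\psi_j}2\,(X_i-X_j)\,z_{ij}.$$

**Lemma IV.6.** *For admissible $z$, we have $J\le\|\psi\|_a\|X\|_L$. Suppose also that $X\ge0$ and that the fold of $z$ at $i$ is admissible. If $z$ is folded at $i$ and $X_i$ is increased by any $s\ge0$, then $J$ increases by at least*
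$$\eta_i\psi_i\Big(b_i-\mu a_iX_i+g_i+\frac{a_is}2\Big)-|\nabla\psi|_i\Big(|\nabla X|_i+\frac{\sqrt{a_i}\,s}2\Big).\tag{8}$$
*Here $\eta_i$, $X$ and $g=g(y+X)$ are evaluated before the change.*

*Proof.* We have
$$J=\frac12\sum_i\psi_i\sum_jW_{ij}(X_i-X_j)z_{ij}\le\frac12\sum_i\psi_i\sqrt{a_i}\,|\nabla X|_i,$$
which gives the first claim.

Let $\tilde z$ be the folded field. The product $(X_i-X_j)z_{ij}$ changes by $q_j=\eta_i(X_i-X_j)+s\tilde z_{ij}$. So $J$ changes by
$$\psi_i\sum_jW_{ij}q_j-\frac12\sum_jW_{ij}(\psi_i-\psi_j)q_j.$$
The Cauchy–Schwarz inequality and $\eta_i\le2$ bound the second sum as in (8).

For the first sum, the definition of $\eta_i$ gives $\sum_jW_{ij}\tilde z_{ij}\ge a_i\eta_i/2$. Because $s\ge0$, it follows that
$$\sum_jW_{ij}q_j\ge\eta_i\big((LX)_i+a_is/2\big).$$
Finally, $(LX)_i\ge g_i+b_i-\mu a_iX_i$ by Assumptions 1 and 2. ∎

Let $Q$ now denote the sum of $a_is^2$ over the steps of the phase, and set
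$$A=\mathbb E\max_{t\le T}\|X(t)\|_L,\qquad Z=(\mathbb EQ/\tau)^{1/2}.$$
By Lemma IV.2, the phase decreases $F$ by at least $Z^2/4$ in expectation. From here on, $\nu$ is the speed of a pacer in the free version, and $\nu=1$ in the slotted version.

**Lemma IV.7.** *We have $\mathbb E\|X(T)\|_a\le3\tau Z$. Moreover, for every $\psi\ge0$,*
$$\nu\,\psi'b\le12\,\|\psi\|_{(\tau)}(A+Z).\tag{9}$$

*Proof.* We may assume $\psi'b\ge0$. Write $\bar X=\mathbb E\|X(T)\|_a$.

*Free version.* Let $\hat s(t)$ be the vector of the steps that the agents would take at iteration $t$. Then $\mathbb EQ=\pi\sum_t\mathbb E\|\hat s(t)\|_a^2$. The vector $X(T)-\pi\sum_t\hat s(t)$ is a sum of martingale differences, and its mean squared $a$-norm is at most $\mathbb EQ$. Since $\tau\le\pi T\le2\tau$,
$$\bar X\le(\sqrt{\pi T}+1)\sqrt{\mathbb EQ}\le3\tau Z.$$

Draw $z$ from the pacer, independently of the activations, and fold it at $i$ whenever agent $i$ acts. Its distribution does not change over time. We sum (8) over the phase and take expectations.

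The term $\eta_i\psi_ib_i$ contributes exactly $\pi T\nu\,\psi'b$. Every action satisfies $g_i+a_is/2\ge-a_is/(2\tau)$, by (4) if $s>0$ and because $g_i\ge0$ otherwise. The steps of agent $i$ sum to $X_i(T)$, and $J$ is initially zero. Using $\eta_i\le2$ and the Cauchy–Schwarz inequality on the remaining terms, we obtain
$$\pi T\nu\,\psi'b\le\|\psi\|_a\big(A+2\mu\pi T\bar X+\bar X/\tau\big)+\|\psi\|_L\big(2\pi TA+\bar X\big).$$
As $\mu\tau^2\le\frac12$, the right side is at most
$$\|\psi\|_a(A+9Z)+\tau\|\psi\|_L(4A+3Z).$$
Dividing by $\tau$ gives (9).

*Slotted version.* Agents of the same color are nonadjacent. By Lemma IV.2, each agent therefore makes at most one positive step per round. If $Y$ denotes the displacement in one round, then
$$\bar X\le\mathbb E\sum_{\rm rounds}\|Y\|_a\le\mathbb E\sqrt{\tau Q}\le\tau Z.$$

Initialize $z_{ij}=-1$ on each edge where $i$ has the smaller color. At the end of slot $h$, fold $z$ at every agent of color $h$, whether or not it acted. Each such agent has $z_{ij}=-1$ on all its edges, so $\eta_i=2$. The field remains $\pm1$ on $\mathcal E$ and is restored after each round.

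Apply (8) to these agents one at a time, with $s$ the displacement of the agent in the slot. An agent fails to act in its slot with probability at most $1/(\tau+2)$. Conditionally on the start of the slot, we thus have $a_i\mathbb Es\ge\frac{2\tau}{\tau+2}[-g_i]^+$, and so
$$g_i+a_i\mathbb Es/2\ge-a_i\mathbb Es/\tau.$$

Let $X^0$ be the value of $X$ at the start of the round. At the start of the slot of agent $i$,
$$|\nabla X|_i\le|\nabla X^0|_i+\Big(\sum_{j\ne i}W_{ij}Y_j^2\Big)^{1/2}.$$
Hence the terms $|\nabla\psi|_i|\nabla X|_i$ of one round sum to at most $2\|\psi\|_L(\|X^0\|_L+\|Y\|_a)$. Summing over the rounds and taking expectations gives
$$2\tau\,\psi'b\le\|\psi\|_a\big(A+2\mu\tau\bar X+2\bar X/\tau\big)+\|\psi\|_L\big(2\tau A+2\tau Z+\bar X\big).$$
This implies (9) with $\nu=1$. ∎

The next lemma finds a value of $\tau$ for which the term $A$ can be removed from (9).

**Lemma IV.8.** *Averaged over $\sigma$, $\tau$ and the activations, a phase started at $y$ decreases $F$ by at least $c\nu^{10}\alpha m\bar\tau^{3/2}(F(y)-F^*)$.*

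*Proof.* Assume $y\neq x^*$. For $\rho>0$, let $N(\rho)=\max_{u\ne0}b'u/\|u\|_{(\rho)}$. Choose $\tau\in\{1,4,\dots,\bar\tau\}$ to maximize $N(\tau)^2/\sqrt\tau$. For every integer $l\ge0$ and $\rho=4^{-l}\tau$,
$$N(\rho)^2\le3\cdot2^{-l}N(\tau)^2.\tag{10}$$
For $\rho\ge1$ this follows from maximality. For $\rho<1$, we have $\|u\|_{(1)}^2\le3\rho^2\|u\|_{(\rho)}^2$, so $N(\rho)^2\le3\sqrt\rho\,N(1)^2$, and maximality applies again.

Let $u$ attain $N(\tau)$. Both $[u]^+$ and $[-u]^+$ have $(\tau)$-norm at most that of $u$. So for one sign $\sigma$, the vector $\psi=[\sigma u]^+$ satisfies $\sigma\psi'b\ge\frac12N(\tau)\|\psi\|_{(\tau)}>0$. For the phase with parameters $(\sigma,\tau)$, inequality (9) gives
$$A+Z\ge\nu N(\tau)/24.\tag{11}$$

Throughout the phase, $F(y+X)\le F(y)$. By convexity of the $f_i$,
$$\|X\|_L^2\le2b'X\le2N(\rho)\big(\|X\|_L+\|X\|_a/\rho\big).$$
Hence $\|X\|_L\le2N(\rho)+\|X\|_a/\rho$. Since $\|X\|_a$ is nondecreasing, Lemma IV.7 gives
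$$A\le2N(\rho)+3\cdot4^lZ.$$

Take the least $l$ with $2^l\ge3\cdot96^2/\nu^2$. By (10), $2N(\rho)\le\nu N(\tau)/48$. Then (11) yields
$$Z\ge\frac{\nu N(\tau)}{48\cdot4^{l+1}}\ge c\nu^5N(\tau).$$

The pair $(\sigma,\tau)$ is drawn with probability at least $1/(4\sqrt\tau)$, and no other draw increases $F$. So the expected decrease is at least
$$c\nu^{10}N(\tau)^2/\sqrt\tau\ \ge\ c\nu^{10}N(\bar\tau)^2/\sqrt{\bar\tau}.$$

It remains to bound $N(\bar\tau)$. Since $a_i\le1$ and $\alpha m\bar\tau^2\le1$, strong convexity gives
$$F(y)-F^*\le\max_u\Big\{b'u-\tfrac12\alpha m\bar\tau^2\|u\|_{(\bar\tau)}^2\Big\}=\frac{N(\bar\tau)^2}{2\alpha m\bar\tau^2}.\qquad∎$$

**Theorem IV.9.** *Under Assumptions 1–3, Algorithm 2 satisfies, for every $x(0)$ and $t$,*
$$\mathbb E[F(x(t))-F^*]\le\exp(1-\beta t)\,\big(F(x(0))-F^*\big),$$
*where, for an absolute constant $c>0$,*
$$\beta=c\,\pi m\sqrt{\frac{\alpha(1-\Delta)}{M}}\times\begin{cases}\nu^{10}&\text{in the free version},\\[2pt] \big(\chi\ln(1/\mu)\big)^{-1}&\text{in the slotted version}.\end{cases}$$
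*One may take $\nu=\frac12$ on an equally weighted ring, and $\nu=\sqrt{\lambda_2(1-\Delta)}/n$ on any network.*

*Proof.* A phase has length $T\le\Gamma\tau$, where $\Gamma=2/\pi$ in the free version and $\Gamma=2\chi\ln(\bar\tau+2)/\pi$ in the slotted version. The distribution of $\tau$ gives $\mathbb ET\le2\Gamma\sqrt{\bar\tau}$.

Let $G=c\nu^{10}\alpha m\bar\tau^{3/2}$ be the factor in Lemma IV.8, and put $\beta_0=G/(4\Gamma\sqrt{\bar\tau})$. Since $\nu\le2$ and $\alpha m\bar\tau^2\le1$, we can decrease $c$ so that $\beta_0\Gamma\bar\tau\le1$.

Let $V$ and $V_{\rm new}\le V$ be the values of $F-F^*$ before and after a phase. Conditionally on the past,
$$\mathbb E[\exp(\beta_0T)V_{\rm new}]\le\mathbb EV_{\rm new}+2\beta_0V\,\mathbb ET\le(1-G)V+GV=V.$$
So $\exp(\beta_0t_j)(F(x(t_j))-F^*)$ is a nonnegative supermartingale along the phase boundaries $t_j$.

Stop it at the first boundary with $t_j\ge t-\Gamma\bar\tau$. This boundary is at most $t$, and $F$ is nonincreasing. Optional stopping therefore proves the bound with rate $\beta_0$. The stated $\beta$ follows from $\bar\tau\ge1/(4\sqrt{2\mu})$, from $\ln(\bar\tau+2)\le2\ln(1/\mu)$, and from Lemma IV.5. ∎

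**Remark 2.** The absolute constant produced by this proof is very small, and we have not optimized it or the exponent 10. The theorem establishes an order of growth. It does not suggest that Algorithm 2 is faster than methods with momentum.

## V. Lower Bounds

Both bounds hold on every network under Assumptions 1–3. They use the instance
$$f_i(x_i)=\frac m2(x_i-1)^2,\qquad x(0)=0.\tag{12}$$
Here $x^*=\mathbf 1$ and $g(x(0))\le0$, so Theorems IV.4 and IV.9 both cover this instance.

**Theorem V.1.** *Suppose that the active agent $i$ adds $\varepsilon_i(t)d_i$ to $x_i$ at iteration $t$. Let the stepsizes be fixed in advance, with $0\le p_i\varepsilon_i(t)\le\varepsilon\le1$. Then on (12), for all $t$,*
$$\mathbb E\|x(t)-x^*\|_1\ge\Big(1-\frac{\varepsilon\alpha m}{1-\Delta}\Big)^t\,\|x(0)-x^*\|_1.$$
*The same holds with $d^{(0)}$ in place of $d$.*

*Proof.* The direction equals $(I-U)e$, where $U=(D^{-1}B)^2$ for $d$ and $U=D^{-1}B$ for $d^{(0)}$. The nonnegative matrix $D^{-1}B$ has row sums
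$$\frac{2a_i}{2a_i+\alpha m}\ge1-\frac{\alpha m}{2(1-\Delta)}.$$
So $U$ has row sums at least $1-\alpha m/(1-\Delta)$.

With $P_t=\operatorname{diag}(p_i\varepsilon_i(t))$, we have $\mathbb Ee(t)=(I-P_t+P_tU)\,\mathbb Ee(t-1)$. This matrix is nonnegative, with row sums at least $1-\varepsilon\alpha m/(1-\Delta)$. The claim follows by induction from $e(0)=\mathbf 1$. ∎

**Remark 3.** Taking $\varepsilon\le2\pi$ shows that the algorithm in [1] needs $\Omega(\pi^{-1}\alpha^{-1})$ iterations. The bound holds at every iteration, so no transient phase of faster convergence can change it. If $\Pi\le\frac14$, it also applies to Algorithm 1 with $[d_i]^+$ replaced by $d_i$. The gain in Theorem IV.4 is then lost if the negative steps are restored.

**Theorem V.2.** *Consider any method in which only the active agent moves and $F$ never increases. The steps may depend on the entire history and on full knowledge of $F$. On (12),*
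$$\mathbb E[F(x(t))-F^*]\ge\tfrac14\big(F(x(0))-F^*\big)\qquad\text{for all } t\le\frac{1-\Delta}{8\,\Pi\sqrt{\alpha m}}.$$

*Proof.* We have $F(x(0))-F^*=\alpha mn/2$ and $\nabla^2F\preceq3I$. Since $F$ never increases, $\|g\|^2\le3\alpha mn$ at all times.

A step by agent $i$ that does not increase $F$ has length at most $2|g_i|/a_i$. So the expected length of each step is at most
$$\frac{2\Pi\sqrt n\sqrt{3\alpha mn}}{1-\Delta}\le\frac{4\Pi n\sqrt{\alpha m}}{1-\Delta}.$$
For $t$ in the stated range, it follows that $\mathbb E\|e(t)\|_1\ge n/2$. Strong convexity and Jensen's inequality give
$$\mathbb E[F(x(t))-F^*]\ge\frac{\alpha m}{2n}\big(\mathbb E\|e(t)\|_1\big)^2\ge\frac{\alpha mn}8.\qquad∎$$

**Remark 4.** Algorithm 2 belongs to this class, by Lemma IV.2. Suppose that $\Pi/\pi$, $M/m$ and $1/(1-\Delta)$ are bounded. On equally weighted rings, the optimal worst-case number of iterations for reducing the expected gap tenfold within this class is then $\Theta(n/\sqrt{\alpha m})$, uniformly in $n$ and $\alpha$. The slotted version attains this up to a factor $O(\log(1/\mu))$ on all bipartite networks and all networks of bounded degree.

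## VI. Conclusion

For scalar penalized consensus, the $1/\alpha$ running time of asynchronous network Newton cannot be removed by tuning its stepsize within the range of Theorem V.1. A sign test reduces it to $1/\sqrt\alpha$ without auxiliary variables, and this order is optimal among descent rules that move only the active agent.

Two questions remain open. We do not know whether the free version of Algorithm 2 has size-independent constants on all networks of bounded degree. We also do not know whether a sign rule without a shared schedule can accelerate from an arbitrary start.
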